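# Limits of Causal Discovery for Linear DAGs with Dependent Latent Variables: One Latent Parent versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Gao and Hara identify the latent DAG of a linear non-Gaussian acyclic model with latent confounders (LvLiNGAM) when every observed variable has one latent parent and no edge joins two causal clusters. They ask for a framework that relaxes both conditions. This paper shows where such a framework must stop.

With one latent parent and arbitrary edges between clusters, we describe all equivalent models and compute this description from the mixing matrix in polynomial time. Just $k$ such edges can reverse a latent chain of length $k$, and we find the exact maximum number of compatible latent causal orders. With two latent parents, fitting a model to the exact mixing matrix is NP-hard, by a reduction that is valid for almost all coefficients. Unless P = NP, even identifiable causal effects cannot then be computed in polynomial time.

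## 1. Introduction

Non-Gaussian disturbances make a fully observed linear DAG identifiable [1]. With latent variables, the distribution still determines the mixing matrix [2], but several models may share it [3]. Salehkaleybar et al. [4] showed that, if the latent structure is unrestricted, the compatible causal effects arise from one independent choice of a column for each observed variable. Yang et al. [5] gave related descriptions under measurement error, and Tramontano et al. [6] gave efficient criteria for the identifiability of effects. Cai and Hara [7] recover the sparsest DAG when the latent variables are independent.

Methods for dependent latent variables usually require pure children [8, 9, 10]. Cai, Gao and Hara [11] removed this requirement. They allow edges inside a *causal cluster*, which is a set of observed variables with the same latent parents. Their conclusion names two remaining restrictions: a single latent parent per observed variable, and the absence of edges between clusters.

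For arbitrary latent structure, Adams et al. [12] characterized the graphs that are identifiable as sparsest representations. Dai et al. [13] characterized distributional equivalence and showed how to traverse an equivalence class. A class can be exponentially large, however, so traversal does not efficiently find a member with few latent parents per observed variable.

Several hardness results are known in neighboring settings. They concern score maximization for Bayesian networks with two parents per node [14], ancestral graphs with background knowledge [15], and the selection of candidate columns that make an edge vanish, where subset sum is encoded in the numerical values [16]. Our main reduction involves no score and no special coefficient values.

### 1.1. Contributions

We allow edges between clusters and give the learner the exact mixing matrix. Our lower bounds therefore cannot be avoided by using more samples or cumulants of higher order. The contributions are as follows.

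1. For one latent parent, we classify all equivalent models without a genericity assumption and give a polynomial-time algorithm. This also settles the edges among observed variables, which [11] leaves undetermined.
2. We determine the largest number of latent causal orders that $k$ edges between clusters can make indistinguishable.
3. For two latent parents, we show that the compatible causal effects can encode the solutions of any 3-CNF formula. Fitting a model and computing an identifiable effect are both NP-hard.
4. We show that fitting is NP-hard already with one latent parent if faithfulness is dropped.

Section 2 fixes the model classes, Section 3 states the results, and Section 4 concludes. The Appendices contain the proofs.

## 2. Preliminaries

### 2.1. LvLiNGAM

Let $X=(X_1,\dots,X_p)^\top$ be observed and $L=(L_1,\dots,L_q)^\top$ latent. As in [11], a model is
$$L=AL+\epsilon,\qquad X=\Lambda L+BX+e .$$
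The nonzero coefficients form a DAG, and the disturbances are independent, nondegenerate and non-Gaussian. The mixing matrix is
$$M=\big[(I-B)^{-1}\Lambda(I-A)^{-1},\ (I-B)^{-1}\big].$$
It is *irreducible* if its columns are pairwise linearly independent. We consider the following assumptions.

- **A1($d$).** Every observed variable has between one and $d$ latent parents. We write A1 for A1(1).
- **A2.** Every latent variable has an observed child and at least one further child.
- **A3.** No edge joins observed variables of different clusters.
- **A4.** Every variable has a nonzero total effect on each of its observed descendants.

Let $\mathcal C_d$ be the class of models with irreducible mixing matrix that satisfy A1($d$), A2 and A4. Irreducibility is automatic for $d=1$ (Appendix A), so the models of [11] belong to $\mathcal C_1$ and satisfy A3. That paper also assumes nonzero higher-order cumulants. Our constructions only permute and rescale disturbances, so they preserve this assumption.

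A model *fits* $M$ if its mixing matrix equals $M$ up to permutation and scaling of the columns.

**Proposition 2.1** ([2]; see also [4])**.** *If two models with irreducible mixing matrices give the same distribution of $X$, then each fits the mixing matrix of the other.*

Conversely, two models that fit the same matrix give the same $X$ once their disturbances are matched. We call such models *equivalent*.

A4 is a weak form of faithfulness. To show that stronger forms do not remove our examples, we use *dominant* rational maps between the coefficient spaces of two DAGs, that is, rational maps whose image contains an open set. Such a map is a submersion almost everywhere, so preimages of null sets are null. An assumption that excludes a null set of coefficients on each DAG therefore excludes almost none of the examples.

### 2.2. Signatures

Let $M$ be an irreducible $p\times(p+q)$ matrix of rank $p$, and let the columns of $K$ be a basis of $\ker M$. The row $k_u\in\mathbb R^q$ of $K$ is the *signature* of column $u$ of $M$. The signatures represent the dual matroid of $M$; matroid duality also underlies [13].

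We call a square matrix *triangular* if it has a nonzero diagonal and becomes lower triangular under a simultaneous permutation of rows and columns.

**Lemma 2.2.** *Up to the scales of the latent variables, a model that fits $M$ is specified by a bijection $V\mapsto u(V)$ from variables to columns and a basis $f_1,\dots,f_q$ of $\mathbb R^q$, called its frame. These data define a model if and only if both of the following matrices are triangular:*

1. *the matrix $(M_{i,u(X_j)})_{i,j}$;*
2. *the matrix whose $j$-th row lists the frame coordinates of $k_{u(L_j)}$.*

*The first matrix is $(I-B)^{-1}$ up to column scaling. The variable $L_h$ is a parent of $V\ne L_h$ if and only if $k_{u(V)}$ has a nonzero $f_h$-coordinate. Every latent variable has at least two children.*

Let $S_i$ be the intersection of all column supports that contain $i$, and put
$$U(X_i)=\operatorname{span}\{k_u: M_{iu}\neq0\}.$$
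Neither object depends on the choice of a fitting model. Grouping columns by support is an idea of [4].

**Lemma 2.3.** *A fitting model satisfies A4 if and only if $\operatorname{supp}u(V)\supseteq\operatorname{supp}u(V')$ for every edge $V\to V'$. In that case $\operatorname{supp}u(X_i)=S_i$, and $U(X_i)$ is spanned by the frame vectors of the latent ancestors of $X_i$.*

## 3. Main Results

### 3.1. One Latent Parent

One edge between clusters is enough to hide a latent causal direction.

**Example 3.1.** Add the edge $H\to X$ to Model (c) of the simulations in [11]:
$$L_1=\epsilon_1,\qquad L_2=aL_1+\epsilon_2,\qquad H=L_2+e_H,$$
$$X=L_1+b_1H+e_X,\qquad Z=\lambda L_2+b_2H+e_Z .$$
Put $L_1'=L_1-H/a$ and $L_2'=L_2-H$. Then
$$L_2'=-e_H,\qquad L_1'=L_2'/a-\epsilon_2/a,\qquad H=-aL_1'+a\epsilon_1,$$
$$X=L_1'+(b_1+1/a)H+e_X,\qquad Z=\lambda L_2'+(b_2+\lambda)H+e_Z .$$
In the first model the latent parent of $X$ causes that of $Z$, and in the second the direction is reversed. Both models have six edges, so sparsity does not distinguish them.

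We now describe every ambiguity. Fix $\mathcal M\in\mathcal C_1$. Let $L_{c(i)}$ be the latent parent of $X_i$, and let $m_h$ be the number of observed children of $L_h$. Let $D_i$ be the set of $h$ for which the observed descendants of $L_h$ are exactly $X_i$ and the descendants of $X_i$. Define
$$
R_i=\begin{cases}
\{j\in D_i: L_j\text{ is a source with exactly one directed path to }L_{c(i)}\}, & m_{c(i)}\ge2,\\
D_i\cap\{c(i)\}, & m_{c(i)}=1,
\end{cases}
$$
where a path may have length zero. By the *latent order* we mean the ancestral relation among the latent variables.

**Theorem 3.2.** *The models of $\mathcal C_1$ equivalent to $\mathcal M$ correspond bijectively to the following independent choices: each $X_i$ either keeps $e_i$ or exchanges it with one $\epsilon_j$, $j\in R_i$.*

1. *If $m_{c(i)}\ge2$, the exchange moves $X_i$ to the cluster of $L_j$ and reverses the path from $L_j$ to $L_{c(i)}$. The equation of each later variable on the path is solved for its predecessor, and $L_{c(i)}$ becomes a source.*
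2. *If $m_{c(i)}=1$, the exchange preserves the clusters and the latent order.*

*The number of compatible latent orders is exactly $\prod_i\big(1+|R_i\setminus\{c(i)\}|\big)$.*

Every cluster has a member that never moves, and we label the latent variables by these members. Solving equations for different variables is a known operation [17], closely related to the cycle reversals of [13, 18]. The theorem determines when it is possible within $\mathcal C_1$.

**Corollary 3.3.** *The clusters and the latent order are identifiable in $\mathcal C_1$ if and only if $R_i\subseteq\{c(i)\}$ for all $i$. This holds whenever the latent edges and the edges between clusters together form an acyclic graph on the clusters.*

*Under A3, the whole DAG is identifiable, including the edges among observed variables, unless some latent variable has no latent neighbor and has a child that is an ancestor of all its other children.*

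Let $\nu(q,k)$ be the largest product of the parts of a partition of $q$ into at least $q-k$ positive integers. It satisfies $\nu(q,k)\le\min(2^k,3^{q/3})$. It equals $2^k$ if $k\le q/2$, and it equals $3^{q/3}$ if $3\mid q$ and $k\ge 2q/3$.

**Theorem 3.4.** *Suppose that $\mathcal M\in\mathcal C_1$ has $q$ latent variables and at most $k$ edges between clusters.*

1. *There are at most $\nu(q,k)$ compatible latent orders. This is attained for all $q$ and $k$.*
2. *In any equivalent model, the reversed paths have total length at most $k$. This is attained by the complete reversal of a chain of $k+1$ latent variables.*

*In the extremal examples, the equivalent DAGs have equally many edges, and their coefficients are related by birational maps.*

Despite this ambiguity, a model can be found by local tests.

**Algorithm 1.** Fitting a model in $\mathcal C_1$.

1. Compute the signatures and the sets $G_i=\{u:\operatorname{supp}u=S_i\}$. If $G_i=\{u\}$, call $u$ *forced* and assign it to $X_i$.
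2. For every other $i$, put $U=U(X_i)$ and $U^-=\operatorname{span}\{k_u:M_{iu}\ne0,\ u\notin G_i\}$. Let $\Phi_i$ be the set of lines spanned by signatures of forced columns that lie in $U\setminus U^-$.
3. Assign to $X_i$ any $u\in G_i$ that passes two tests. The distinct lines of $\Phi_i\cup\{\mathbb Rk_u\}$ must give a basis of $U/U^-$. In that basis, the signatures of $G_i\setminus\{u\}$ must form a triangular matrix in some row order.
4. Take the lines of the assigned signatures as the frame, and match the remaining columns to the latent variables. Return the model if it satisfies Lemma 2.2 and lies in $\mathcal C_1$. Reject if any step fails.

**Theorem 3.5.** *For rational $M$, Algorithm 1 runs in polynomial time and returns a model of $\mathcal C_1$ that fits $M$ whenever one exists.*

### 3.2. Two Latent Parents

The compatible causal effects arise from independent choices both in $\mathcal C_1$ and when the number of latent parents is unrestricted [4]. For every fixed bound $d\ge2$, the choices can instead be coupled by an arbitrary formula. Throughout, each clause of a 3-CNF formula has three distinct variables.

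**Theorem 3.6.** *Fix $d\ge2$. Given a 3-CNF formula $\varphi$, one can construct in polynomial time a DAG $\mathcal G_\varphi$ with coefficients in $\{1,2\}$ and an observed pair $(Y_v,Z_v)$ for each variable $v$. Its mixing matrix $M_\varphi$ is irreducible and has the following properties.*

1. *Let $\beta_v$ be the total effect of $Y_v$ on $Z_v$. As the model ranges over the members of $\mathcal C_d$ that fit $M_\varphi$, the vector $(\beta_v-1)_v$ ranges exactly over the satisfying assignments of $\varphi$.*
2. *The same holds for almost all coefficients on $\mathcal G_\varphi$, with the values $1$ and $2$ of each $\beta_v$ replaced by two distinct numbers. For each satisfying assignment, the fitting model can be taken on a fixed DAG, with coefficients given by a dominant rational map of those of $\mathcal G_\varphi$.*

By the second part, the models that are hard to find can be generic on their own DAGs. Their violation of A3 is also mild, since the edges among observed variables form a matching.

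**Corollary 3.7.** *Fix $d\ge2$.*

1. *Deciding whether a rational matrix is fitted by a model of $\mathcal C_d$ is NP-hard.*
2. *Given a matrix that has such a fit, deciding whether the effect of one observed variable on another is identifiable in $\mathcal C_d$ is coNP-hard.*
3. *Unless P = NP, no polynomial-time algorithm returns this effect on all inputs for which it is identifiable.*

### 3.3. The Role of Faithfulness

Fully observed LiNGAM needs no faithfulness assumption [1]. Theorem 3.5 does need one, unless P = NP.

**Theorem 3.8.** *Deciding whether an irreducible rational matrix is fitted by a model that satisfies A1 and A2 is NP-hard.*

## 4. Conclusion

The class of [11] can be enlarged by allowing all edges between clusters. Discovery from the mixing matrix remains polynomial, and the loss of identifiability is exactly that of Theorem 3.2. If one then allows a second latent parent or drops faithfulness, the problem becomes NP-hard. An efficient framework that relaxes both A1 and A3 therefore needs a further structural assumption.

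Our results concern the population problem and do not address estimation of the mixing matrix. The complexity for two latent parents with A3 retained remains open.

## Appendix A. Basic Lemmas

**Irreducibility under A1 and A2.** It suffices to consider $[\Lambda(I-A)^{-1},I]$. The first block has full column rank, so we need only show that each of its columns has two nonzero entries. This is clear if $L_h$ has two observed children. Otherwise, the earliest latent child of $L_h$ is reached by exactly one path, and an observed child of that variable gives a second nonzero entry. ∎

**Proof of Lemma 2.2.** The columns of $\binom{I-A}{-\Lambda}$ are a basis of the kernel of the mixing matrix. Permuting and scaling the columns of $M$ permutes and inversely scales the signatures. Changing the kernel basis changes the coordinates of $\mathbb R^q$. Hence every fitting model gives the stated data.

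Conversely, given the data, order and scale the columns so that the two matrices have unit diagonal. Call them $(I-B)^{-1}$ and $I-A$, and let $-\Lambda$ list the frame coordinates of the $k_{u(X_i)}$. With $M=[M_1,(I-B)^{-1}]$, the identity $MK=0$ reads $M_1(I-A)=(I-B)^{-1}\Lambda$. Thus $M$ is the mixing matrix of $(A,\Lambda,B)$.

Finally, column $h$ of $\binom{I-A}{-\Lambda}$ is a linear relation among the columns assigned to $L_h$ and its children. By irreducibility it has at least three terms. ∎

**Proof of Lemma 2.3.** Under A4, the support of $u(V)$ consists of the observed descendants of $V$, including $V$ itself if it is observed. This gives the inclusions and the formula for $S_i$. Conversely, the inclusions along a path from $V$ to $X_i$ give $i\in\operatorname{supp}u(V)$.

Under A4, the columns with $M_{iu}\ne0$ are those of $X_i$ and its ancestors. Their signatures involve only the frame vectors of the latent ancestors of $X_i$. They span all these vectors because the corresponding block of $I-A$ is invertible. ∎

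A *matching* of a square matrix is a permutation that selects only nonzero entries.

**Lemma A.1.** *A square matrix is triangular in some row order if and only if it has exactly one matching. If row $j$ of $I-A$ is replaced by the $c$-th unit vector, the matchings correspond to the directed paths from $L_j$ to $L_c$.*

*Proof.* Place one matching on the diagonal. A second exists exactly when the off-diagonal pattern has a directed cycle.

In the modified matrix, row $j$ must take column $c$. If $c\neq j$, row $c$ must then take the column of a parent of $L_c$. The row of that parent must do likewise, and so on until column $j$ is taken. This traces a path backwards. By acyclicity, all other rows take their diagonal entries. Conversely, every path gives such a matching. ∎

## Appendix B. Proofs for Section 3.1

Let $f_h$ be the frame of $\mathcal M$. The signature of $e_i$ is proportional to $f_{c(i)}$, and that of $\epsilon_h$ is $g_h=f_h-\sum_l a_{hl}f_l$. The columns with support $S_i$ are $e_i$ and the $\epsilon_h$ with $h\in D_i$. The sets $D_i$ are disjoint because the $S_i$ are distinct.

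Let $h\in D_i$. A path from $L_h$ to $X_i$ contains no other observed variable, since such a variable would be both an ancestor and a descendant of $X_i$. Every latent variable on the path lies in $D_i$, by the inclusions of Lemma 2.3. Hence, whenever $D_i\ne\emptyset$:

- **(F1)** We have $c(i)\in D_i$, and every other member of $D_i$ is an ancestor of $L_{c(i)}$. No observed child $X_l\ne X_i$ of a member of $D_i$ has $D_l\neq\emptyset$.
- **(F2)** No latent child of $L_{c(i)}$ is an ancestor of $X_i$. Such a child would lie in $D_i$ and hence be an ancestor of $L_{c(i)}$.

### B.1. Proof of Theorem 3.2

**Necessity.** Let $\mathcal M'\in\mathcal C_1$ be equivalent to $\mathcal M$. Call a column *selected* if $\mathcal M'$ assigns it to an observed variable. By A1 and A2, the lines of the selected signatures are exactly the lines of the frame of $\mathcal M'$. By Lemma 2.3, $X_i$ receives either $e_i$ or some $\epsilon_{j(i)}$ with $j(i)\in D_i$. In the second case we call $i$ *exchanged*, and $e_i$ is not selected.

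*Step 1: clusters of size one.* Let $i$ be exchanged, with $c=c(i)$ and $m_c=1$. The space $U(X_i)$ contains $f_c$ and is spanned by selected signatures. By (F2), the only signatures in it with a nonzero $f_c$-coordinate are those of $e_i$ and $\epsilon_c$. Hence $\epsilon_c$ is selected. Its support is $S_i$, so $j(i)=c$.

*Step 2: the frame.* Let $J$ be the set of indices $c$ from Step 1. Put $f'_h=g_h$ for $h\in J$ and $f_h'=f_h$ otherwise. These vectors form a basis. By (F1), every cluster outside $J$ has a member that is not exchanged. So each $f'_h$ is proportional to a selected signature, and $(f'_h)$ is the frame of $\mathcal M'$ up to scale.

Now let $i$ be exchanged with $m_{c(i)}\ge2$, and write $j=j(i)$. Then $j\notin J$, because the sets $D_l$ are disjoint. The selected signature $g_j$ is proportional to a frame vector. Comparing the last nonzero coordinates in a causal order shows that this vector is $f_j'=f_j$. Thus $L_j$ is a source.

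*Step 3: acyclicity.* Consider the second matrix of Lemma 2.2, with the signature of $e_i$ in row $j(i)$ for each exchanged $i$. Group the indices $h$ by the support of $\epsilon_h$. For $c\in J$, the difference $f_c-f_c'$ involves only ancestors of $L_c$. The matrix is therefore block triangular with respect to inclusion of supports, and its diagonal blocks are as follows.

- A group without an exchange keeps its block of $I-A$.
- For an exchanged $i$ with $c=c(i)\in J$, row $c$ becomes $f_c=f'_c+\sum_la_{cl}f_l$. By (F2), no other row of the block $D_i$ involves $f_c$. The block keeps its zero pattern.
- For any other exchanged $i$, the block is that of $I-A$ on $D_i$, with row $j(i)$ replaced by the unit vector at $c(i)$.

By Lemma A.1, the matrix is triangular in some row order exactly when the path from $L_{j(i)}$ to $L_{c(i)}$ is unique in each block of the third kind. Hence $j(i)\in R_i$. The unique matching is the reversal described in the theorem, and the choices determine $\mathcal M'$.

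**Sufficiency.** Make any of the permitted choices and use the frame $f'$. The column assigned to $X_i$ has support $S_i$, so the first matrix of Lemma 2.2 is triangular. The second is triangular by Step 3. Every selected signature lies on a frame line and every frame line occurs, which gives A1 and A2.

For A4 we check the inclusions of Lemma 2.3. On latent edges they follow from block triangularity. The new latent parent of $X_i$ has a column with the same support as $\epsilon_{c(i)}$, which contains $S_i$. On observed edges they hold because the inverse of a matrix supported on a partial order is supported on the same order. Different choices give different matrices $B$, by irreducibility.

**Counting.** First perform the exchanges with $m_{c(i)}\geq2$, and call the resulting latent coefficient matrix $\tilde A$. The remaining exchanges interchange $f_c$ and $g_c$ for $c\in J$. With $\Pi$ the coordinate projection onto $J$, they give
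$$I-A'=\big(I-(I-\Pi)\tilde A\big)\big(I-\Pi\tilde A\big)^{-1}.$$
So every edge of $A'$ comes from a directed path of $\tilde A$. The operation is an involution, so the two latent orders agree.

An exchange with $j=c(i)$ and $m_{c(i)}\ge2$ reverses a path of length zero. An exchange with $j\ne c(i)$ replaces the source $L_j$ by $L_{c(i)}$. Different choices of the latter kind give different sets of sources, which proves the formula. ∎

### B.2. Proof of Corollary 3.3

The criterion follows from Theorem 3.2. If $h\in D_i\setminus\{c(i)\}$, then $L_h$ is an ancestor of $L_{c(i)}$, and $X_i$ is an ancestor of a child of $L_h$. This gives a cycle on the clusters.

Under A3, $D_i\neq\emptyset$ forces $L_{c(i)}$ to have no latent child and $X_i$ to be an ancestor of the rest of its cluster. Then $m_{c(i)}\ge2$ and $D_i=\{c(i)\}$. So $R_i\neq\emptyset$ only if $L_{c(i)}$ is also a source. ∎

### B.3. Proof of Theorem 3.4

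For $h\in D_i\setminus\{c(i)\}$, the cluster of $L_h$ is reachable from $X_i$, so it receives an edge from another cluster. Summing over the nonempty $D_i$ gives $\sum(|D_i|-1)\le k$. These sets and the remaining singletons thus partition the latent variables into at least $q-k$ parts. Each $D_i$ contributes a factor of at most $|D_i|$ to the count and a path of length at most $|D_i|-1$. Both upper bounds follow.

For a part of size $r$, take sources $L_1,\dots,L_{r-1}$ with a common child $L_r$. Give each source one observed child. Give $L_r$ two observed children, and make one of them, $H$, a parent of all the other observed variables of the part. This uses $r-1$ edges between clusters, and Theorem 3.2 gives $r$ latent orders. Disjoint unions attain $\nu(q,k)$. Replacing the star by the chain $L_1\to\dots\to L_{k+1}$ gives the complete reversal.

In these examples, let $w_h$ be the total effect of the source $L_j$ on $L_h$, divided by its total effect on $H$. The exchange with $\epsilon_j$ is the substitution $L_h'=L_h-w_hH$. It keeps the equations of the non-source latent variables, moves $H$ to the cluster of $L_j$, and otherwise changes only the coefficients of the existing edges out of $H$. So the number of edges is preserved for generic coefficients.

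The new source $L_r'$ is proportional to $e_H$, whose effects on $L'_h$ and $H$ are $-w_h$ and $1$. The same rational operation applied to this source therefore inverts the substitution. ∎

### B.4. Proof of Theorem 3.5

Each step uses polynomially many rational linear-algebra and matching computations, and the output is verified. Suppose that $\mathcal M\in\mathcal C_1$ fits $M$. The forced columns are the $e_l$ with $D_l=\emptyset$.

Fix $i$ with $D_i\ne\emptyset$ and put $c=c(i)$. The latent ancestors of $X_i$ outside $D_i$ form an ancestral set, which contains the latent parent of every proper observed ancestor of $X_i$. Their frame vectors therefore span $U^-$, and the $f_h$ with $h\in D_i$ give a basis of $U/U^-$. By (F1), $\Phi_i$ consists of the lines of these $f_h$, except that $f_c$ is missing when $m_c=1$.

If $m_c\ge2$, the first test admits exactly $e_i$ and the disturbances of the sources in $D_i$. By Lemma A.1, the second test keeps $e_i$ and the sources with a unique path to $L_c$. If $m_c=1$, the first test admits exactly $e_i$ and $\epsilon_c$ by (F2), and both pass the second test.

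The accepted columns are thus the choices of Theorem 3.2, and any combination of them gives a model of $\mathcal C_1$. ∎

## Appendix C. Proofs for Section 3.2

### C.1. Proof of Theorem 3.6

We take $d=2$ until the last paragraph.

**A problem on a tree.** We first encode $\varphi$ in a variant of multicut in trees [19]. Take a root $o$ adjacent to one node for each literal. For every clause $C=\ell_1\vee\ell_2\vee\ell_3$, attach two leaves $t_{C1},t_{C2}$ to $\ell_3$. Declare $\{\ell_1,t_{C1}\}$ and $\{\ell_2,t_{C2}\}$ to be *forbidden pairs*.

A *switch* $\gamma=(c;a,a')$ consists of the two edges $ca$ and $ca'$. We use the switches $(o;v,\neg v)$ for the variables and $(\ell_3;t_{C1},t_{C2})$ for the clauses. A *setting* activates one edge of each switch. It is *feasible* if no forbidden pair is joined by active edges.

Call a literal $\ell$ false if $o\ell$ is active. The path of a forbidden pair is $\ell_i,o,\ell_3,t_{Ci}$. So the switch of $C$ can avoid both forbidden paths exactly when some literal of $C$ is true. The feasible settings therefore give exactly the satisfying assignments.

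**The DAG.** Introduce a latent variable $P_b$ for each forbidden pair $b$. Let $\mathcal P$ be the set of all of them, and let $\mathcal P_a=\{P_b:a\notin b\}$. The table defines $\mathcal G_\varphi$, with the parents of each variable listed after the arrow.

| Index | Latent variables | Observed variables |
|---|---|---|
| pair $b$ | $P_b$ (a source) | $X_b\leftarrow P_b$ |
| node $a$ | $T_a\leftarrow\mathcal P_a$ and $T_a^*\leftarrow\mathcal P_a$ | $X_a\leftarrow T_a,T_a^*,\mathcal P_a$ |
| switch $\gamma=(c;a,a')$ | $Q_\gamma\leftarrow T_c,T_{a'},\mathcal P$ | $Y_\gamma\leftarrow Q_\gamma,T_c,T_a,\mathcal P$ and $Z_\gamma\leftarrow Q_\gamma,T_c,Y_\gamma,\mathcal P$ |
| once | $\Omega\leftarrow$ all $T^*_a$, $\mathcal P$ | $W_1\leftarrow\Omega$ and $W_2\leftarrow\Omega$ |

The edges $T_c\to Y_\gamma$ and $P_b\to Y_\gamma$ have coefficient 2, and all others have coefficient 1. By positivity, A4 holds. The pair $(Y_v,Z_v)$ is that of the switch $(o;v,\neg v)$.

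All columns have distinct supports, except that $e_{Y_\gamma}$ and $\epsilon_{Q_\gamma}$ both have support $\{Y_\gamma,Z_\gamma\}$. Their entries there are $(1,1)$ and $(1,2)$. Thus $M_\varphi$ is irreducible.

**A fitting model gives a feasible setting.** Let $\mathcal M'\in\mathcal C_2$ fit $M_\varphi$. By Lemma 2.3, it assigns $e_{Z_\gamma}$ to $Z_\gamma$, and either $e_{Y_\gamma}$ or $\epsilon_{Q_\gamma}$ to $Y_\gamma$. Activate $ca$ in the first case and $ca'$ in the second. The effect of $Y_\gamma$ on $Z_\gamma$ is 1 or 2, respectively.

Write $[V]$ for the frame vector of $V$ in the model on $\mathcal G_\varphi$, and put $\pi=\sum_b[P_b]$. The signatures of $e_{Y_\gamma}$, $\epsilon_{Q_\gamma}$ and $e_{Z_\gamma}$ are, up to sign,
$$[Q_\gamma]+2[T_c]+[T_a]+2\pi,\qquad [Q_\gamma]-[T_c]-[T_{a'}]-\pi,\qquad [Q_\gamma]+[T_c]+\pi. \tag{C.1}$$

By Lemma 2.3, each space $U(\cdot)$ is spanned by part of the frame of $\mathcal M'$. The same is then true of their intersections. From $U(X_b)$ we see that $[P_b]$ belongs to this frame, up to scale.

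If the switch $\gamma$ contains the node $a$, then $U(X_a)\cap U(Y_\gamma)$ is spanned by $[T_a]$ and the $[P_b]$ with $a\notin b$. The frame of $\mathcal M'$ therefore contains, for every node $a$, a vector
$$f_a=[T_a]+\sum_b\theta_{ab}[P_b],\qquad\text{with }\theta_{ab}=0\text{ whenever }a\in b. \tag{C.2}$$
The space $U(Y_\gamma)$ is spanned by $f_c,f_a,f_{a'}$, the $[P_b]$, and one further frame vector $f_\gamma$. Only $f_\gamma$ involves $[Q_\gamma]$.

The two signatures assigned to $Y_\gamma$ and $Z_\gamma$ thus have a nonzero $f_\gamma$-coordinate. By A1(2), each has at most one other nonzero frame coordinate. With the normalization (C.1), their difference has no $f_\gamma$-coordinate, so it has at most two nonzero frame coordinates.

Let $cx$ be the active edge, and put $\alpha=1$ if $x=a$ and $\alpha=2$ if $x=a'$. Up to sign, the difference is
$$\alpha([T_c]+\pi)+[T_x]=\alpha f_c+f_x+\sum_b\big(\alpha(1-\theta_{cb})-\theta_{xb}\big)[P_b].$$
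Consequently every active edge satisfies
$$\theta_{xb}=\alpha(1-\theta_{cb})\quad\text{for all }b. \tag{C.3}$$

Suppose that the whole path of $b=\{\ell_i,t_{Ci}\}$ is active. By (C.2) and (C.3), its first edge gives $\theta_{ob}=1$. Its second edge then gives $\theta_{\ell_3b}=0$, whereas its third gives $\theta_{\ell_3b}=1$. This contradiction shows that the setting is feasible.

**A feasible setting gives a fitting model.** We change the latent variables in three steps, none of which changes $X$.

*Step 1.* For each switch with $ca'$ active, replace $Q_\gamma$ by $Q_\gamma-Y_\gamma/\lambda$, where $\lambda$ is the coefficient of $Q_\gamma\to Y_\gamma$. The old equation of $Y_\gamma$ becomes the equation of the new $Q_\gamma$, and the old equation of $Q_\gamma$ is solved for $Y_\gamma$. The resulting DAG $\tilde{\mathcal G}$ is $\mathcal G_\varphi$ with $a$ and $a'$ interchanged in these switches. The same operation undoes the substitution, so the map on coefficients is birational.

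The other steps use *shifts*. Suppose that, in $\tilde{\mathcal G}$, a latent variable $V_0$ is a parent of a latent variable $V$ and of all its children. Replacing $V$ by $V+tV_0$ adds $t$ to the coefficient of $V_0\to V$. For each child $V'$, it subtracts $t$ times the coefficient of $V\to V'$ from that of $V_0\to V'$. Nothing else changes. By the table, we may shift $Q_\gamma$ by $T_c$ or by any $P_b$. We may shift $T_a$ and $T_a^*$ by $P_b$ whenever $a\notin b$.

*Step 2.* Shift each $Q_\gamma$ by $T_c$ so as to remove the edge $T_c\to Y_\gamma$. The edge $T_c\to Z_\gamma$ survives, with coefficient $-1$ or $2$. Apart from $\mathcal P$, the latent parents are now
$$X_a:\{T_a,T^*_a\},\qquad Z_\gamma:\{T_c,Q_\gamma\},\qquad Y_\gamma:\{Q_\gamma,T_x\},$$
where $cx$ is the active edge. Regard these observed variables as the edges of an undirected graph $F$ on the latent variables. This graph arises from the active edges of the tree by subdividing them and attaching leaves, so it is a forest.

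*Step 3.* Fix a forbidden pair $b=\{s,t\}$. By feasibility, $T_s$ and $T_t$ lie in different components of $F$. Root every component, using $T_s$ and $T_t$ as two of the roots. Visit the edges from the roots outward, skipping $X_s$ and $X_t$, which do not have $P_b$ as a parent.

At each visited edge, shift the endpoint farther from the root by $P_b$, so that the corresponding observed variable loses the parent $P_b$. This endpoint is none of $T_s,T_t,T_s^*,T_t^*$, so the shift is permitted. It does not affect edges visited earlier. Repeat this for every $b$; shifts for different pairs change different coefficients.

Now every observed variable has one or two latent parents, and every latent variable has an observed child. Lemma 2.2 gives the rest of A2. The final DAG is a subgraph of $\tilde{\mathcal G}$, whose edges satisfy the inclusions of Lemma 2.3, so A4 holds. The model lies in $\mathcal C_2$ and realizes the given setting. This proves part 1.

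**Generic coefficients.** Besides A4 and irreducibility, the argument used two numerical facts. First, the difference of signatures has nonzero coefficients on $[T_c]$ and $[T_x]$; this also ensures that $T_c\to Z_\gamma$ survives Step 2. Second, on each forbidden path the three affine equations in $(\theta_{ob},\theta_{\ell_3b})$ have a nonsingular augmented matrix. All these conditions say that certain rational functions of the coefficients are nonzero. They hold at our explicit coefficients and hence almost everywhere.

Fix a feasible setting. Let $\mathcal G'$ be $\tilde{\mathcal G}$ without the edges targeted in Steps 2 and 3. These steps define a rational map from the coefficient space of $\tilde{\mathcal G}$ to its subspace for $\mathcal G'$. At a generic point of that subspace every shift is zero, so the map fixes the point. It is therefore dominant, and so is its composition with Step 1. This proves part 2.

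**The case $d>2$.** For each switch, add $2(d-2)$ latent sources, each with a new observed child that has no other parent. Make half of them parents of $Z_\gamma$, and the other half parents of both $Y_\gamma$ and $Q_\gamma$, with coefficients 1. Like the $[P_b]$, their vectors belong to the frame of every fitting model in $\mathcal C_d$. The difference of signatures may now have $2(d-1)$ nonzero frame coordinates, and the new sources occupy $2(d-2)$ of them. So (C.3) follows as before. Steps 1–3 are unchanged and leave $d$ latent parents at $Y_\gamma$ and at $Z_\gamma$. ∎

### C.2. Proof of Corollary 3.7

Part 1 is immediate from Theorem 3.6.

For part 2, add a new variable $v_0$ to every clause of $\varphi$, and split the clauses into 3-CNF with auxiliary variables. The new formula has a solution with $v_0=1$. It has one with $v_0=0$ exactly when $\varphi$ is satisfiable. So $\beta_{v_0}$ is identifiable exactly when $\varphi$ is unsatisfiable.

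For part 3, suppose that such an algorithm exists, and stop it at its polynomial time bound on every input. Process the variables $v$ of $\varphi$ in turn. Query $\beta_v$ for the current formula, and set $v=1$ if the answer is 2 and $v=0$ otherwise. Impose this value by four clauses on $v$ and two new variables.

A satisfiable formula stays satisfiable in each round. Indeed, if $v$ takes the same value in all solutions, then $\beta_v$ is identifiable and the answer is correct; otherwise either value will do. Checking the final assignment therefore decides 3-SAT. ∎

## Appendix D. Proof for Section 3.3

### D.1. Proof of Theorem 3.8

**A problem on orders.** Given $\varphi$, take as vertices the literals, a vertex $o$, a vertex $t_C$ for each clause, and a vertex $z_{C\ell}$ for each $\ell\in C$. Let $\mathcal T$ consist of $o$ and all the $t_C$. The hyperedges are
$$\mathcal T,\qquad \mathcal T\cup\{v,\neg v\}\ \text{ for each variable }v,\qquad\{t_C,\ell,z_{C\ell}\}\ \text{ for each }\ell\in C .$$
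Call a linear order of the vertices *good* if the hyperedges have distinct maxima and every vertex of $\mathcal T$ is one of these maxima.

In a good order, the maximum of $\mathcal T\cup\{v,\neg v\}$ is a literal above all of $\mathcal T$. Call that literal false. The vertex $o$ must then be the maximum of $\mathcal T$. So each $t_C$ is the maximum of some $\{t_C,\ell,z_{C\ell}\}$, and this $\ell$ is true. Hence $\varphi$ is satisfiable.

Conversely, given a satisfying assignment, choose a true literal $\ell$ in each clause. List the true literals and the chosen $z_{C\ell}$ first, followed by the $t_C$, then $o$, then the false literals, and finally the other $z_{C\ell}$. This order is good.

**The matrix.** Number the vertices $h=1,\dots,q$ and the hyperedges $E_1,E_2,\dots$. Let $\Gamma$ have one row for each $E_a$, with entry $a+h$ at $h\in E_a$ and zero elsewhere. Add the $h$-th unit row for each $h\notin\mathcal T$. A $2\times2$ submatrix of the hyperedge rows with four nonzero entries has determinant $(a-a')(h'-h)\neq0$.

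Put $M=[-\Gamma,\ I]$, so that $K=\binom{I}{\Gamma}$. Each column of $\Gamma$ has at least two nonzero entries. The unit rows and the nonzero minors show that no two columns are proportional. So $M$ is irreducible.

**A good order gives a model.** Use the unit vectors as the frame. If $h=\max E_a$, assign the identity column of row $a$ to $L_h$, and assign column $h$ of $-\Gamma$ to the observed variable of row $a$. If $h$ is not a maximum, assign column $h$ of $-\Gamma$ to $L_h$. The observed variable of each unit row keeps its identity column.

Order the hyperedge rows by their maxima and place the unit rows last. Both matrices of Lemma 2.2 are then triangular. Every observed variable has a unit signature, and every unit vector occurs because all vertices of $\mathcal T$ are maxima. So A1 and A2 hold.

**A model gives a good order.** Take a fitting model that satisfies A1 and A2. List its latent variables in a causal order, and let $F_j$ be the span of the first $j$ frame vectors. The signatures in $F_j\setminus F_{j-1}$ are those of $L_j$ and its observed children. There are at least two of them, they lie on at most two lines, and they are proportional modulo $F_{j-1}$.

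Suppose inductively that $F_{j-1}$ is spanned by unit vectors. Outside those coordinates, the signatures in $F_j\setminus F_{j-1}$ have a common support. If it had two elements, two hyperedge rows would have a vanishing minor with four nonzero entries, which is impossible. So $F_j$ is obtained by adding a single unit vector, say the $h$-th. This defines a linear order of the vertices.

The signatures added at this step are the rows of the hyperedges with maximum $h$, together with the $h$-th unit vector, which occurs once if $h\in\mathcal T$ and twice otherwise. Distinct hyperedge rows span distinct lines, and none is a coordinate axis. Since there are at most two lines, at most one hyperedge has maximum $h$. Since there are at least two signatures, exactly one does when $h\in\mathcal T$. The order is therefore good. ∎
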